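# A Junta Theorem for Causality-based Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RESP-score explains the outcome of a classifier through features that become counterfactual causes after at most $c$ other features are changed. We determine how many features a classifier can effectively use if a random entity has, on average, at most $k$ such causes. For independent uniform binary features, and allowing 1% error, the answer is $\exp(\Theta(k))$ for $c\le\ln k$. It is $\exp(\Theta(k\ln^2k/c^2))$ for $\ln k\le c\le\sqrt{k\ln k}$, and $\Theta(k)$ once $c$ exceeds a suitable constant times $\sqrt{k\ln k}$. The upper bounds hold over all product spaces whose marginal probabilities are bounded below. The case $c=0$ is Friedgut's junta theorem.

## 1 Introduction

A customer who asks why a loan was granted or denied wants an answer that is short and specific to their case. Bertossi, Li, Schleich, Suciu and Vagena [3] introduced the RESP-score to provide such answers. It builds on actual causality [7] and responsibility [4]. A feature has a non-zero score if changing it alters the outcome, possibly after a *contingency set* of other features has been changed first. Bertossi et al. prove that small contingency sets rarely exist over a sparse empirical distribution. They therefore compute RESP over the product space, with a cap on the size of the contingency set. We call this cap the *budget* $c$. They also argue that explanations should be diverse across customers.

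These goals interact. At budget $0$, a classifier can use exponentially many features while each customer sees only a few of them. A larger budget inspects a larger neighborhood of each customer, so features should be harder to hide. We ask how much harder. Suppose that the average explanation at budget $c$ contains at most $k$ features. How many features may be needed to reproduce the classifier on 99% of the population? This number limits the diversity that short explanations allow. It also tells us when short local explanations guarantee a small global one.

For independent uniform binary features, we prove that the worst case is as follows. Here $C$ is an absolute constant, and the total number of features is unrestricted.

| Budget | Features needed |
|---|---|
| $0\le c\le\ln k$ | $\exp(\Theta(k))$ |
| $\ln k\le c\le\sqrt{k\ln k}$ | $\exp(\Theta(k\ln^2k/c^2))$ |
| $c\ge C\sqrt{k\ln k}$ | between $k$ and $2.02k$ |

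Thus, logarithmic budgets improve the exponent by at most a constant factor over having no contingencies. At $c=\sqrt k$ the answer is $k^{\Theta(\log k)}$. At the scale $\sqrt{k\ln k}$ it falls from superpolynomial to linear.

The closest earlier result is Friedgut's junta theorem [6], which builds on the method of Kahn, Kalai and Linial [9]. At budget $0$, the average length of an explanation is the total influence of the classifier. Friedgut's theorem then gives $\exp(O(k))$ features, and the tribes function [2] shows that this is tight. His bound applies at every budget, and we know of no earlier bound in terms of $k$ and $c$ that improves on it. Ordinary concentration of measure works at distance $\sqrt n$, which grows with the number $n$ of features. Harder et al. [8] study responsibility in Boolean functions axiomatically, and we use one of their distance measures. Other work following [3] concerns the cost of computing the SHAP-score [1, 13].

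Our contributions are the following:

- We formulate the problem in terms of RESP; Sec. 2.
- We prove two inequalities, independent of $n$, for the distance from an entity to the nearest point where one of a given set of features is pivotal; Sec. 3.
- We prove the upper bounds for product spaces with marginals bounded below, with constants that depend on that bound and on the allowed error; Sec. 4.
- We construct matching classifiers over uniform binary features, in which *every* explanation has at most $k$ features; Sec. 5.

## 2 Problem Definition

We identify the features with $1,\dots,n$. Feature $i$ has a finite domain $D_i$, an entity is a tuple $x\in\prod_iD_i$, and a classifier $L$ maps entities to $\{0,1\}$. Random entities are drawn from a product space $\Omega$ in which every value of every feature has probability at least $\alpha$, where $0<\alpha\le1/2$. We write $x[\Gamma:=w]$ for the entity obtained from $x$ by giving the features in $\Gamma$ the values $w$.

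Let $i\notin\Gamma$ and $x'=x[\Gamma:=w]$, and suppose that $L(x')=L(x)$. The score defined in [3] is
$$\mathrm{RESP}(x,i,\Gamma,w)=\frac{L(x')-\mathbf E_v\,L(x'[i:=v])}{1+|\Gamma|},$$
where $v$ is drawn from the marginal of feature $i$. Since $\Omega$ has full support, the score is non-zero exactly when some value $v$ changes the outcome of $x'$.

**Definition 2.1.** Feature $i$ is a *$c$-cause* for $x$ if $\mathrm{RESP}(x,i,\Gamma,w)\ne0$ for some such $\Gamma,w$ with $|\Gamma|\le c$. The *explanation* of $x$ at budget $c$ is its set of $c$-causes.

As in Theorem 5.2 of [3], we consider entities with either outcome. Our theorems remain true if $\Gamma$ is allowed to contain $i$.

**Definition 2.2.** $L$ is *$\varepsilon$-close to a function of $J$ features* if $\Pr[L(x)\neq L'(x)]\le\varepsilon$ for some $L'$ that depends on at most $J$ features.

For a set $G$ of features, let $\mathrm{err}(G)=\Pr[L(x)\ne L(y)]$, where $x\sim\Omega$ and $y$ is obtained from $x$ by resampling $G$. By averaging, some fixed $w$ satisfies $\Pr[L(x)\ne L(x[G:=w])]\le\mathrm{err}(G)$. For an upper bound it therefore suffices to find a set $G$ with small error and small complement.

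Throughout Secs. 3 and 4, the average explanation at budget $c$ has at most $k$ features, where $k\ge2$. We put
$$\kappa=\frac k\alpha,\qquad \beta=\ln\frac3{\sqrt\alpha},\qquad \Psi(k,c)=k\cdot\min\Big\{1,\frac{\ln^2k}{(c+1)^2}\Big\}.$$

## 3 Distances to Pivotal Entities

The *$i$-line* through $x$ is the set $\{x[i:=v]:v\in D_i\}$. Let $P_i$ be the set of entities on whose $i$-line $L$ is not constant. Let $d_i(x)$ be the Hamming distance from $x$ to $P_i$, or $\infty$ if $P_i$ is empty. For binary features this is the modified critical-set size of [8]. Note that $d_i(x)$ does not depend on $x_i$. We write $q_i=\Pr[d_i(x)\le c]$.

**Lemma 3.1.** If $i$ is a $c$-cause for $x$, then $d_i(x)\le c$. Conversely, $i$ is a $c$-cause with probability at least $\alpha q_i$. Hence $\sum_iq_i\le\kappa$.

*Proof.* The first claim is immediate. For the second, we show that every $i$-line with $d_i\le c$ contains an entity for which $i$ is a $c$-cause. If $L$ is not constant on the line, take $\Gamma=\emptyset$. Otherwise $L$ has a constant value $b$ there. Changing at most $c$ features other than $i$ moves the line to one on which $L$ takes both values. Choose an entity of the original line whose image has outcome $b$. ∎

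For a set $G$ of features, define
$$r_G(x)=\min\big(\{c\}\cup\{d_i(x):i\in G\}\big).$$
This distance can be changed only by features that are themselves close to being pivotal.

**Lemma 3.2.** If $x$ and $x'$ differ only in feature $j$, then $|r_G(x)-r_G(x')|\le\mathbf 1[d_j(x)\le c]$.

*Proof.* The difference is at most $1$. Suppose that it is non-zero. Since $d_j(x)=d_j(x')$, we may assume that $s=r_G(x)<r_G(x')$. Then $s\le c-1$, and some $i\in G$ has $d_i(x)=s<d_i(x')$. In particular $i\ne j$.

Take $y\in P_i$ at distance $s$ from $x$, and let $y'=y[j:=x'_j]$. The entity $y'$ is within distance $s$ of $x'$, so $y'\notin P_i$. Thus $L$ is constant on the $i$-line through $y'$ but not on the one through $y$. Some $v$ therefore has $L(y[i:=v])\ne L(y'[i:=v])$. Then $y[i:=v]\in P_j$, and $d_j(x)\le s+1\le c$. ∎

We need some standard analysis. For a real function $g$ on a product space, let $\mathbf E_Gg$ be its average over the coordinates in $G$. Let $g=\sum_Sg_S$ be its orthogonal (Efron–Stein) decomposition. The *energy* of $g$ is
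$$\mathcal E(g)=\sum_S|S|\,\|g_S\|_2^2=\sum_j\|g-\mathbf E_jg\|_2^2=\frac12\sum_j\mathbf E\big(g(x)-g(x^{(j)})\big)^2,$$
where $x^{(j)}$ is $x$ with coordinate $j$ resampled. Lemma 3.2 gives $\mathrm{Var}(r_G)\le\mathcal E(r_G)\le\kappa/2$.

When all marginal probabilities are at least $\alpha$, the General Hypercontractivity Theorem [11, Ch. 10] gives
$$\sum_Se^{-\beta|S|}\|g_S\|_2^2\le\|g\|_{4/3}^2.\tag{1}$$
The next lemma is known. Part (i) is small-set expansion, and part (ii) is Friedgut's argument [6].

**Lemma 3.3.** Let $0<q\le1/2$ and $\Lambda=\ln(1/q)$.

(i) If $\Pr[g\ne0]\le q$, then $\mathbf Eg^2\le26\beta\,\mathcal E(g)/\Lambda$.

(ii) If $\Pr[g\ne\mathbf E_jg]\le q$ for all $j\in G$, then $\mathbf E(g-\mathbf E_Gg)^2\le6\beta\,\mathcal E(g)/\Lambda$.

*Proof.* Let $t=\Lambda/(4\beta)$. The components of $g$ with $|S|>t$ have total squared norm at most $4\beta\mathcal E(g)/\Lambda$. For any $f$ with $\Pr[f\neq0]\le q$, Eq. (1) and Hölder's inequality give
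$$\sum_{|S|\le t}\|f_S\|_2^2\le e^{\beta t}\sqrt q\,\|f\|_2^2=q^{1/4}\|f\|_2^2.$$
For (i), take $f=g$ and use $4/(1-2^{-1/4})\le26$. For (ii), take $f=g-\mathbf E_jg=\sum_{S\ni j}g_S$ and sum over $j\in G$. The components that meet $G$ and have $|S|\le t$ contribute at most $q^{1/4}\mathcal E(g)\le2\beta\mathcal E(g)/\Lambda$. ∎

For a set $H$ of features and $i\in H$, define the *gap* $g_{H,i}=r_{H\setminus\{i\}}-r_H\ge0$. It is positive only where $d_i<c$ and $i$ is the unique nearest feature of $H$. In particular, the gaps of $H$ have disjoint supports.

**Lemma 3.4.** Let $0<q\le1/2$, and let $I\subseteq H$ satisfy $\Pr[g_{H,i}\ne0]\le q$ for all $i\in I$. Then
$$\sum_{i\in I}\mathbf Eg_{H,i}\le11\sqrt{\beta\kappa/\ln(1/q)}.$$

*Proof.* Let $x,x'$ differ only in feature $j$. At most two gaps differ between $x$ and $x'$. By Lemma 3.2, each differs by at most $2\cdot\mathbf 1[d_j(x)\le c]$. Hence $\sum_i\mathcal E(g_{H,i})\le4\kappa$. Disjointness of the supports and Lemma 3.3(i) give
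$$\Big(\sum_{i\in I}\mathbf Eg_{H,i}\Big)^2\le\mathbf E\Big(\sum_{i\in I}g_{H,i}\Big)^2=\sum_{i\in I}\mathbf Eg_{H,i}^2\le\frac{104\beta\kappa}{\ln(1/q)}.\qquad∎$$

We draw two consequences. The first says that a typical entity is far from all sufficiently rare features at once, however many there are.

**Lemma 3.5.** Let $0<q\le1/2$, and suppose that $q_i\le q$ for all $i\in G$. For every $0<\delta\le1$,
$$c-\mathbf Er_G\le\delta c+11\ln(\kappa/\delta)\sqrt{\beta\kappa/\ln(1/q)}.$$

*Proof.* Let $H$ contain each feature of $G$ independently with probability $\rho$, and put $\varphi(\rho)=\mathbf E_H\mathbf E_x\,r_H(x)$. Differentiating, as in the Margulis–Russo formula, gives
$$-\varphi'(\rho)=\frac1\rho\,\mathbf E_H\sum_{i\in H}\mathbf E_x\,g_{H,i}(x)\le\frac{11}\rho\sqrt{\beta\kappa/\ln(1/q)}.$$
The inequality is Lemma 3.4, which applies because $\Pr[g_{H,i}\neq0]\le q_i$. At $\rho_0=\delta/\kappa$ we have $\Pr[r_H<c]\le\rho_0\sum_iq_i\le\delta$, so $\varphi(\rho_0)\ge c-\delta c$. Integrate from $\rho_0$ to $1$. ∎

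The second is a maximal inequality. It resembles the usual bound for Lipschitz functions, with $\beta\kappa$ in place of $n$.

**Lemma 3.6.** For every non-empty set $H$ of features,
$$\mathbf Er_H\ge\min_{i\in H}\mathbf Er_{\{i\}}-84\sqrt{\beta\kappa\ln|H|}.$$

*Proof.* We claim that if $|H|=m\ge2$, then some $i\in H$ has
$$\mathbf Eg_{H,i}\le\frac{42}m\sqrt{\frac{\beta\kappa}{\ln m}}.$$
For $m\ge4$, at least $m/2$ of the disjoint supports have probability at most $2/m$. Apply Lemma 3.4 to these features, and use $\ln(m/2)\ge\frac12\ln m$. For $m\in\{2,3\}$, apply it to a single feature whose support has probability at most $1/2$.

Now delete features one at a time, choosing each by the claim, until one remains. The mean distance increases in total by at most
$$42\sqrt{\beta\kappa}\sum_{m=2}^{|H|}\frac1{m\sqrt{\ln m}}\le84\sqrt{\beta\kappa\ln|H|}.\qquad∎$$

## 4 Upper Bounds on the Number of Features

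### 4.1 Arbitrary Budgets

**Theorem 4.1.** For all $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\Omega$ be a product space with marginal probabilities at least $\alpha$. Suppose that the average explanation of $L$ at budget $c$ has at most $k$ features, where $k\ge2$. Then $L$ is $\varepsilon$-close to a function of $Ck\exp(C\,\Psi(k,c))$ features.

Lemma 3.5 alone does not suffice, because features that are each far from pivotal can still decide the outcome together, as in a majority vote. We therefore introduce a distance for *pairs* of entities, and follow it as the fraction of resampled features doubles.

Identify each domain $D_i$ with a cyclic group. Let $\Delta(x,y)$ be the least number of non-zero coordinates in a vector $u$ such that $L(x+u)\ne L(y+u)$, or $\infty$ if there is none. A vector that separates $x$ from $y$ also separates one of them from any third entity $z$. Hence
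$$\Delta(x,y)\ge\min\{\Delta(x,z),\Delta(z,y)\}.\tag2$$
Given a set $G$ of features, define the symmetric function
$$M(x,y)=\min\{\Delta(x,y),\,r_G(x),\,r_G(y)\}.$$

**Lemma 4.2.**

(a) $M(x,y)\ge\min\{M(x,z),M(z,y)\}$.

(b) If $u$ is zero outside feature $j$, then $|M(x+u,y+u)-M(x,y)|\le\mathbf 1[d_j(x)\le c\text{ or }d_j(y)\le c]$.

(c) If $y,y'$ differ only in a feature $j\in G$, then $|M(x,y)-M(x,y')|\le\mathbf 1[d_j(y)\le c]$.

*Proof.* Part (a) follows from (2).

For (b), by Lemma 3.2 it suffices to prove the same bound for $\min\{c,\Delta\}$. This quantity changes by at most $1$. If it changes, we may assume by symmetry that $\Delta(x,y)=s<c$ and $\Delta(x+u,y+u)>s$. Take $w$ with $s$ non-zero coordinates and $L(x+w)\ne L(y+w)$. Since $L(x+w+u)=L(y+w+u)$, one of $x+w$ and $y+w$ lies in $P_j$.

For (c), note that $\Delta(y,y')\ge d_j(y)$. Two applications of (2) give
$$\min\{\Delta(x,y),d_j(y)\}=\min\{\Delta(x,y'),d_j(y)\}.$$
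Call this value $a$. Since $j\in G$, both $r_G(y)$ and $r_G(y')$ are at most $d_j(y)$. Hence
$$M(x,y)=\min\{a,r_G(x),r_G(y)\},\qquad M(x,y')=\min\{a,r_G(x),r_G(y')\}.$$
Now apply Lemma 3.2. ∎

*Proof of Theorem 4.1.* Let $q=e^{-\Lambda}\le1/4$, with $\Lambda$ to be chosen, and let $G=\{i:q_i\le q\}$. At most $\kappa e^\Lambda$ features lie outside $G$.

We have $\mathcal E(L)\le\kappa/2$ and $\Pr[L\ne\mathbf E_jL]\le q_j$. Lemma 3.3(ii) therefore gives Friedgut's bound
$$\mathrm{err}(G)=2\,\mathbf E(L-\mathbf E_GL)^2\le6\beta\kappa/\Lambda.$$
So some $\Lambda=O(k)$ suffices at every budget. It remains to show that, for $c\ge1$, some $\Lambda=O(1+k\ln^2k/c^2)$ suffices.

For $\ell\ge0$, generate a *level-$\ell$ pair* $(x,y)$ as follows. Draw $x\sim\Omega$. For each $j\in G$, draw an independent copy $x'_j$ of $x_j$ and $\ell$ fair bits. Call $j$ *selected* if all its bits are $1$. Put $y_j=x'_j$ for selected features, and $y_j=x_j$ for all others. Regard $f_\ell=M(x,y)$ as a function of all these independent variables, whose marginal probabilities are again at least $\alpha$. Let $\mu_\ell=\mathbf Ef_\ell$.

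*Step 1: $f_\ell$ is nearly determined by the features outside $G$.* Let $B_j$ be the event that $d_j(x)\le c$ or $d_j(y)\le c$. It has probability at most $2q_j$. It does not depend on the variables belonging to feature $j$, namely $x_j$, $x'_j$ and the bits of $j$.

By Lemma 4.2(b,c), changing one of these variables changes $f_\ell$ by at most $\mathbf 1[B_j]$. Moreover, a bit matters only when the other $\ell-1$ bits of its feature are $1$. Thus
$$\mathcal E(f_\ell)\le\frac12\sum_j2q_j\,(2+\ell\,2^{1-\ell})\le3\kappa.$$
For $j\in G$ we have $\Pr[B_j]\le2q\le\sqrt q$. Let $m_\ell$ be the conditional expectation of $f_\ell$ given the features of $x$ outside $G$. Apply Lemma 3.3(ii), with $\sqrt q$ in place of $q$, to all variables belonging to features of $G$. With Cauchy–Schwarz, it gives
$$\mathbf E|f_\ell-m_\ell|\le\sigma,\qquad\text{where }\sigma=6\sqrt{\beta\kappa/\Lambda}.\tag3$$

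*Step 2: consecutive levels.* Given a level-$\ell$ pair $(x,y)$, draw one more fair bit for each feature. Let $z$ agree with $y$ on the selected features whose new bit is $1$, and with $x$ elsewhere. Both $(x,z)$ and $(z,y)$ are distributed as level-$(\ell+1)$ pairs, and all three entities agree outside $G$.

By (3), $M(x,z)$ and $M(z,y)$ are each within $\sigma$ in mean of the same random variable $m_{\ell+1}$. So $\mathbf E|M(x,z)-M(z,y)|\le2\sigma$. Lemma 4.2(a) and the identity $\min\{a,b\}=(a+b-|a-b|)/2$ give
$$\mu_\ell\ge\mu_{\ell+1}-\sigma.\tag4$$

*Step 3: the end levels.* At level $0$, all of $G$ is resampled. We have $M\le c$ always, and $M(x,y)=0$ when $L(x)\ne L(y)$. Hence $\mu_0\le c\,(1-\mathrm{err}(G))$.

At level $\ell$, move from $x$ to $y$ by replacing the selected features one at a time. Given the bits, each intermediate entity is distributed according to $\Omega$. Since $M(x,x)=r_G(x)$, Lemma 4.2(c) gives
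$$\mu_\ell\ge\mathbf Er_G-2^{-\ell}\sum_jq_j\ge\mathbf Er_G-2^{-\ell}\kappa.$$

Take $\delta=\varepsilon/4$ and $\ell=\lceil\log_2(\kappa/\delta)\rceil\le2.2\ln(\kappa/\delta)$. Combining the two end bounds with (4) and Lemma 3.5, we obtain
$$c\cdot\mathrm{err}(G)\le(c-\mathbf Er_G)+\delta+\ell\sigma\le\frac{\varepsilon c}2+25\ln(4\kappa/\varepsilon)\sqrt{\beta\kappa/\Lambda}.$$
Therefore $\mathrm{err}(G)\le\varepsilon$ for
$$\Lambda=\ln4+\frac{2500\,\beta\kappa\ln^2(4\kappa/\varepsilon)}{\varepsilon^2c^2}.\qquad∎$$

### 4.2 Large Budgets

At budgets of order $\sqrt{k\ln k}$, Theorem 4.1 gives polynomially many features. Lemma 3.6 lowers this to a linear number.

**Theorem 4.3.** For all $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that, under the assumptions of Theorem 4.1, if $c\ge C\sqrt{k\ln k}$ then $L$ is $\varepsilon$-close to a function of $(1+\varepsilon)k/\alpha$ features. Each of these features is a $c$-cause with probability at least $\alpha/(1+\varepsilon)$.

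*Proof.* Let $\eta=\varepsilon/(1+\varepsilon)$ and $G=\{i:q_i\le1-\eta\}$. By Lemma 3.1, the features outside $G$ satisfy the stated bounds on their number and probability. We show that $\mathrm{err}(G)\le\varepsilon$.

For $i\in G$, the function $r_{\{i\}}$ equals $c$ with probability at least $\eta$, and its variance is at most $\kappa/2$. Hence $c-\mathbf Er_{\{i\}}\le\sqrt{\kappa/(2\eta)}$.

Split $G$ into $G_1=\{i\in G:q_i\le1/\kappa\}$ and $G_2=G\setminus G_1$. Then $|G_2|\le\kappa^2$, and $c-r_G\le(c-r_{G_1})+(c-r_{G_2})$. Apply Lemma 3.5 to $G_1$ with $\delta=\varepsilon/2$, and Lemma 3.6 to $G_2$ if it is non-empty. This gives
$$\begin{aligned}c-\mathbf Er_G&\le\frac{\varepsilon c}2+11\ln\frac{2\kappa}\varepsilon\sqrt{\frac{\beta\kappa}{\ln\kappa}}+\sqrt{\frac\kappa{2\eta}}+84\sqrt{2\beta\kappa\ln\kappa}\\&=\frac{\varepsilon c}2+O(\sqrt{k\ln k}),\end{aligned}\tag5$$
where the implied constant depends only on $\alpha$ and $\varepsilon$.

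Now let $g=(2L-1)\,r_G$. If changing a feature $j\in G$ changes $L$, then $r_G=0$ both before and after the change. By Lemma 3.2, every change of $j\in G$ therefore alters $g$ by at most $\mathbf 1[d_j\le c]$. If $y$ is $x$ with $G$ resampled, then
$$\mathbf E(g(x)-g(y))^2=2\|g-\mathbf E_Gg\|_2^2\le2\sum_{j\in G}\|g-\mathbf E_jg\|_2^2\le\kappa.$$
Whenever $L(x)\ne L(y)$, we have
$$2c=|g(x)-g(y)|+(c-r_G(x))+(c-r_G(y)),$$
and the three terms are always non-negative. Hence $\mathrm{err}(G)\le\sqrt\kappa/(2c)+(c-\mathbf Er_G)/c$. By (5), this is at most $\varepsilon$ when $C$ is large enough. ∎

For uniform binary features the bound is $(2+2\varepsilon)k$, and the factor $2$ cannot be lowered as $\varepsilon\to0$. Consider the majority of an odd number $m$ of features. A cause must agree with the outcome, so the average explanation has at most $(m+\sqrt m)/2$ features at every budget. By the central limit theorem, omitting any fixed fraction of the features leaves an error bounded away from zero.

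## 5 A Matching Classifier

The factor $\ln^2k$ in Theorem 4.1 came from adding errors over about $\log k$ levels. We now show that it is necessary.

**Theorem 5.1.** There are absolute constants $\gamma>0$ and $k_0$ such that, for all integers $k\ge k_0$ and $c\ge0$, some classifier over independent uniform binary features has both of the following properties:

1. Every entity has at most $k$ $c$-causes.
2. Every function that agrees with the classifier on 99% of the entities depends on at least $\max\{k,e^{\gamma\Psi(k,c)}\}$ features.

The classifier is an address function whose cells are random Hamming balls, in the spirit of the random constructions of Talagrand [12] and Nazarov [10]. We first bound how fast such a ball grows.

**Lemma 5.2.** Let $w,\tau,K$ be positive integers with $2K\le e^{w/2}$. Let $m=16w\tau^2$ and $S\sim\mathrm{Bin}(m,1/2)$. Let $\theta$ be the least integer for which $\pi=\Pr[S\ge\theta]$ is at most $1/(2K)$. Then $\pi\ge1/(10K)$, and $\Pr[S\ge\theta-h\tau]\le5^h\pi$ for all integers $h\ge0$.

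*Proof.* Hoeffding's inequality gives $\Pr[S\ge m/2+2w\tau]\le e^{-w/2}$, so $\theta\le m/2+2w\tau$. For $1\le s\le m/2+3w\tau$,
$$\frac{\Pr[S=s-1]}{\Pr[S=s]}=\frac s{m-s+1}\le\frac{8\tau+3}{8\tau-3}\le1+\frac6{5\tau}.$$
Since $e^{6/5}<4$, it follows that $\Pr[S=s-\tau]\le4\Pr[S=s]$ for every integer $s<\theta+\tau$. For $\theta'\le\theta$, summing over $\theta'\le s<\theta'+\tau$ gives
$$\Pr[S\ge\theta'-\tau]\le5\Pr[S\ge\theta'].$$
Iterating proves the second claim. The first follows from $1/(2K)<\Pr[S\ge\theta-1]\le5\pi$. ∎

*Proof of Theorem 5.1.* Put
$$h=\lfloor\log_5(k/6)\rfloor,\qquad\tau=\Big\lceil\frac{c+1}h\Big\rceil,\qquad w=\Big\lfloor\frac k{64\tau^2}\Big\rfloor,\qquad K=\Big\lfloor\frac{e^{w/2}}2\Big\rfloor.$$
Since $\tau=O(\max\{1,(c+1)/\ln k\})$, we can fix $\gamma>0$ so that $k/(64\tau^2)\ge4\gamma\Psi$, where $\Psi=\Psi(k,c)$.

If $e^{\gamma\Psi}\le k$, the parity of $k$ features has both properties. So assume that $e^{\gamma\Psi}>k$. For large $k_0$ we then have $w,K\ge1$ and
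$$K/5\ge e^{w/2}/20\ge e^{2\gamma\Psi}/33\ge e^{\gamma\Psi}.$$

Take $m,\theta,\pi$ from Lemma 5.2, and note that $m\le k/4$. The features are an address $z\in\{0,1\}^m$ and data bits $y_1,\dots,y_K$. Choose $K$ independent uniform centers in $\{0,1\}^m$. Let $A_j$ be the set of addresses that agree with the $j$-th center in at least $\theta$ positions. Define
$$L(z,y)=\bigvee_{j=1}^K\big(y_j\wedge[z\in A_j]\big).$$

If $y_j$ is a $c$-cause, then $z$ agrees with the $j$-th center in at least $\theta-c\ge\theta-h\tau$ positions. For a fixed $z$, the number of such $j$ is binomial with mean at most $5^hK\pi\le k/12$. We use the Chernoff bound $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\,\mathbf EX$ [5]. It shows that this number reaches $k/2$ with probability at most $2^{-k/2}$. Take a union bound over the $2^m$ addresses. With probability at least $1-2^{-k/4}$, every entity has at most $m+k/2\le k$ $c$-causes.

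Let $U$ be the fraction of addresses that lie in exactly one $A_j$. Then $U\le K\pi$ always, and
$$\mathbf EU=K\pi(1-\pi)^{K-1}\ge K\pi/2.$$
Hence $U\ge0.45K\pi$ with probability at least $1/11$. For large $k_0$ we can fix centers for which both this and property 1 hold.

Let $L'$ depend on at most $K/5$ features. The sets $A_j$ whose data bits it uses cover at most a $K\pi/5$ fraction of the addresses. So at least a $K\pi/4\ge1/40$ fraction of the addresses lie in exactly one $A_j$, with $y_j$ unused by $L'$. At such an address $L=y_j$, and $L'$ is wrong with probability $1/2$. Its error is thus at least $1/80>1\%$. ∎

**Corollary 5.3.** Consider all classifiers over any number of independent uniform binary features whose average explanation at budget $c$ has at most $k$ features. Let $J(k,c)$ be the least $J$ such that each of them is $0.01$-close to a function of $J$ features. For integers $k\ge k_0$ and $c\ge0$,
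$$\ln J(k,c)=\Theta\big(\ln k+\Psi(k,c)\big).$$
Moreover, for an absolute constant $C$, we have $k\le J(k,c)\le2.02k$ whenever $c\ge C\sqrt{k\ln k}$. If $c=o(\sqrt{k\ln k})$, then $J(k,c)=k^{\omega(1)}$.

*Proof.* Combine Theorem 5.1 with Theorems 4.1 and 4.3, taking $\alpha=1/2$ and $\varepsilon=0.01$. ∎

## 6 Discussion

The features retained by our proofs can be found from the explanations alone. In Theorem 4.1, each one is a $c$-cause with probability at least $\alpha q$. By a union bound, the explanations of $\lceil\ln(100\kappa/q)/(\alpha q)\rceil$ random entities mention all of them with probability at least $0.99$. At the budgets of Theorem 4.3, $O(\log k)$ entities suffice for fixed $\alpha$ and $\varepsilon$. For the classifier of Theorem 5.1, on the other hand, at least $e^{\gamma\Psi(k,c)}/k$ explanations are needed before the features mentioned can reproduce the model.

The results have several limits. They assume independent features, and they count all features with a non-zero score, not only the top-ranked ones. The constants are large, so the bounds say little about datasets as small as those in [3]. We have not determined the best dependence on $\alpha$ and $\varepsilon$. Finally, the classifiers of Theorem 5.1 are not monotone, while credit-risk models often have monotonicity constraints. We do not know whether the factor $\ln^2k$ is needed for monotone classifiers.
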